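# Contextual Bandit Algorithms with Optimal High Probability Small-Loss Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the non-stochastic bandit problem with $K$ actions and $N$ experts, and ask for a regret bound that scales with the loss $L^*$ of the best expert and holds with high probability. The rate $\sqrt{L^*}$ was known only in expectation. With high probability, the best known rate was $(L^*)^{2/3}$.

We give an algorithm, `Shave`, whose regret against an adaptive adversary is $O(\sqrt{KL^*\Lambda^*}+K\Lambda^*)$ at all times with probability $1-\delta$, where $\Lambda^*$ is of order $\ln(N/\delta)+\ln\ln L^*$. It needs neither $L^*$ nor the horizon, and takes $O(NK)$ time per round. With undirected feedback graphs, which may change every round, $K$ can be replaced by the independence number.

We also prove that each of $\ln N$, $\ln(1/\delta)$ and $\ln\ln L^*$ is necessary in the leading term. In particular, an adaptive adversary can force expected regret $\Omega(\sqrt{KT\ln K})$ in the ordinary $K$-armed bandit problem.

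## 1 INTRODUCTION

A system that learns from the outcomes of its own decisions pays for exploration with real mistakes. Consider a service that routes each customer request to one of several departments and hears only whether that department could help. If one of its candidate routing rules is nearly always right, the service should soon be nearly always right as well. It is deployed only once, so this should be true of the run that actually happens.

Formally, on each of $T$ rounds, $N$ experts give advice about $K$ actions. The learner picks an action and sees the loss of that action alone. Its *regret* is its total loss minus the total loss $L^*$ of the best expert. A *small-loss*, or *first-order*, bound is a regret bound in which $L^*$ takes the place of $T$.

The `Exp4` algorithm [5] has expected regret $O(\sqrt{KT\ln N})$ against each expert. This bound has been strengthened in two directions. `Exp4.P` [7] attains $O(\sqrt{KT\ln(N/\delta)})$ with probability $1-\delta$. `MYGA` [2], which answered a question of Agarwal et al. [1], attains
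$$O\Big(\sqrt{KL^*\ln(N+T)}+K\ln(N+T)\Big)$$
in expectation, given a bound on $L^*$. The best guarantee we know of with both properties is that of Lykouris et al. [16], which grows as $(L^*)^{2/3}$.

This paper obtains both properties at the optimal rate. Given a bound $\bar L$ on $L^*$, our algorithm has regret
$$O\Big(\sqrt{K\bar L\ln(N/\delta)}+K\ln(N/\delta)\Big)$$
with probability $1-\delta$ against any adaptive adversary (Section 4). Without such a bound, $\bar L$ becomes $L^*$ and $\ln\ln L^*$ is added to the logarithm (Section 5).

The same proof handles richer feedback (Section 6). For feedback graphs with independence number $\alpha$, it gives the rate $\sqrt{\alpha L^*}$ that was left open in [16] and [15]. It also covers slates.

Section 7 gives matching lower bounds. They contain $\ln N$, although the optimal expected regret against a *fixed* expert involves only $\ln(N/K)$ [11, 8]. The difference arises because an adaptive adversary can decide which expert is best after watching the learner.

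The results have some limits. The running time is linear in $N$. Feedback graphs must be undirected and shown before the learner acts. We do not claim that the additive term is optimal when $L^*$ is much smaller than $K\ln(N/\delta)$, and we have not optimized constants.

**Related work:** Without experts, Allenberg et al. [3] obtained small-loss bounds by refusing to play arms of low probability. High probability versions appear in [16] and [14]. For feedback graphs, the known rates are $\tilde O(\alpha^{1/3}(L^*)^{2/3})$ [16] and, for a fixed graph with clique partition number $\kappa\ge\alpha$, $\tilde O(\sqrt{\kappa L^*})$ [16, 15]. Oracle-efficient first-order bounds, which we do not pursue, are studied in [9] and [20].

Our analysis uses two earlier ideas. Our weight update amounts to replacing a loss estimate $\hat\ell$ by $\eta^{-1}\ln(1+\eta\hat\ell)$, a transformation that underlies Neu's analysis [18] of implicit exploration [13]. We also use the accounting of Beygelzimer et al. [7]: corrections proportional to inverse probabilities are affordable because they average to about $K$. They apply the corrections to the experts' scores, while we deduct them from the sampling probabilities.

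Gerchinovitz and Lattimore [10] proved lower bounds of order $\sqrt{KL^*}$ and $\sqrt{KT\ln(1/\delta)}$. For $N=K$, Audibert and Bubeck [4] removed the factor $\sqrt{\ln K}$ against oblivious adversaries, but it remained in their bound on the expected regret against adaptive ones. Theorem 8 shows that it must remain.

**Possible Approaches for a Small-Loss Algorithm**

Two familiar strategies show where the difficulty lies. Let $q$ be the weighted average of the experts' advice, and let $\eta$ be the learning rate.

**Strategy 1**: Give every action probability at least $p_{\min}$, so that the estimates concentrate. Suppose one action always has loss $1$ and some expert always has loss $0$. The expected regret is then at least $p_{\min}T$, although $L^*=0$.

**Strategy 2**: Sample from $q$ after dropping the actions with $q_j<\gamma$. The usual analysis has a variance term of order $\eta\sum_j\ell_j$, summed over the retained actions. This can be $\eta/\gamma$ times the learner's expected loss, and dropping actions costs a further fraction $K\gamma$. Balancing these terms against $(\ln N)/\eta$ gives the exponent $2/3$.

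We instead subtract $\eta$ from *every* $q_j$, stopping at zero. Before renormalization, this lowers the learner's expected loss by at least $\eta\sum_j\ell_j$ over the retained actions, which pays for the variance term. Renormalizing costs a factor of at most $1/(1-K\eta)$.

## 2 SETTING AND NOTATION

Experts are indexed by $i\in\{1,\dots,N\}$, and actions (or arms) by $j\in\{1,\dots,K\}$.

On round $t$, an adversary who has seen all earlier rounds chooses a loss vector $\ell(t)\in[0,1]^K$ and, for each expert, a distribution $\xi^i(t)$ over the actions. The learner sees this advice, draws an action $j_t$ with fresh randomness, and observes its loss $y(t)=\ell_{j_t}(t)$. The loss of expert $i$ is $y_i(t)=\xi^i(t)\cdot\ell(t)$. Define
$$L(T)=\sum_{t=1}^T y(t),\qquad L_i(T)=\sum_{t=1}^T y_i(t),$$
$$L^*(T)=\min_i L_i(T),\qquad R(T)=L(T)-L^*(T).$$
All of these are random variables.

We write $\mathbf E_t$ for expectation given everything that precedes the draw of $j_t$, including $\ell(t)$. We omit the arguments $t$ and $T$ when they are clear. For $\delta\in(0,1)$, let
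$$\Lambda=\ln(2N/\delta).$$

We use Ville's inequality: a nonnegative supermartingale with constant initial value $X_0$ satisfies $\mathbf{Pr}[\sup_T X_T\ge a]\le X_0/a$ for every $a>0$.

## 3 A GENERAL RESULT FOR HARMONIC WEIGHTS

All of our upper bounds follow from one statement, which does not depend on the form of the feedback. Fix $D\ge1$ and $0<\eta<1/D$. In this section the losses may lie in $[0,D]$.

Consider a learner that keeps weights $w_i(t)$, starting from $w_i(1)=1$, and let $W_t=\sum_iw_i(t)$. On each round it computes
$$q_j=\frac1{W_t}\sum_i w_i(t)\,\xi^i_j$$
and chooses a vector $u\in[0,\infty)^K$ with sum $Z$. It plays action $j$ with probability $u_j/Z$, forms finite estimates $\hat\ell_j\ge0$ from its feedback, and sets
$$w_i(t+1)=w_i(t)\sum_j\frac{\xi^i_j}{1+\eta\hat\ell_j}.\tag{1}$$
We call the learner *$(D,\eta)$-harmonic* if the following conditions hold on every round.

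- **(C1)** $Z\ge1-D\eta$.
- **(C2)** $\mathbf E_t[\hat\ell_j]\le\ell_j/Z$ for every $j$, with equality when $u_j>0$.
- **(C3)** $u_j(1+\eta\hat\ell_j)\le q_j$ for every $j$ and every possible draw.

**Theorem 1.** *With probability at least $1-\delta$, a $(D,\eta)$-harmonic learner satisfies, for all $T$,*
$$R(T)\le 2D\eta\,L(T)+\frac{2\Lambda}{\eta}.$$

We prove this with two supermartingales. The first shows that a good expert keeps its weight. The second shows that the total weight falls when the learner suffers loss. Let $z=1-D\eta$.

**Lemma 2.** *For every $i$, the process $Y^i_T=\exp(-\eta L_i(T)/z)\,/\,w_i(T+1)$ is a supermartingale with $Y^i_0=1$.*

*Proof.* By Eq. (1) and the convexity of $x\mapsto1/x$,
$$\frac{w_i(t)}{w_i(t+1)}\le\sum_j\xi^i_j\,(1+\eta\hat\ell_j).$$
By (C2) and (C1), the conditional expectation of the right side is at most $1+\eta y_i(t)/z\le\exp(\eta y_i(t)/z)$. ∎

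**Lemma 3.** *The process $X_T=W_{T+1}\prod_{t=1}^T(1+\eta y(t))$ is a supermartingale with $X_0=N$.*

*Proof.* Summing Eq. (1) over $i$ and then using (C3),
$$\frac{W_{t+1}}{W_t}=\sum_j\frac{q_j}{1+\eta\hat\ell_j}
=1-\eta\sum_j\frac{q_j\hat\ell_j}{1+\eta\hat\ell_j}
\le1-\eta\sum_ju_j\hat\ell_j .$$
By (C2),
$$\mathbf E_t\Big[\sum_ju_j\hat\ell_j\Big]=\sum_j\frac{u_j\ell_j}{Z}=\mathbf E_t[y(t)].$$
Since $W_{t+1}\le W_t$ and $y(t)\ge0$, it follows that
$$\mathbf E_t\Big[\frac{W_{t+1}}{W_t}\,(1+\eta y(t))\Big]\le\mathbf E_t\Big[\frac{W_{t+1}}{W_t}\Big]+\eta\,\mathbf E_t[y(t)]\le1.\qquad∎$$

*Proof of Theorem 1.* Both $X_T$ and $\sum_iY^i_T$ are nonnegative supermartingales that start at $N$. By Ville's inequality, with probability at least $1-\delta$ neither ever exceeds $2N/\delta$.

On that event, $\ln(X_TY^i_T)\le2\Lambda$ for all $i$ and $T$. Because $W_{T+1}\ge w_i(T+1)$, this gives
$$\sum_{t=1}^T\ln(1+\eta y(t))\le\frac{\eta L_i(T)}{z}+2\Lambda .$$
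For $0\le x\le D\eta$ we have $\ln(1+x)\ge x-x^2/2\ge zx$. Hence $z^2L(T)\le L_i(T)+2\Lambda/\eta$. The theorem follows from $z^2\ge1-2D\eta$. ∎

## 4 A SMALL-LOSS ALGORITHM

Under bandit feedback, the three conditions have a closed-form solution.

> **Algorithm 1: `Shave`**
>
> **parameter:** $\eta\in(0,1/K)$
>
> **initialization:** $w_i(1)=1$ for all $i$
>
> **for each** $t=1,2,\dots$
>
> 1. Receive the advice and compute $q_j=\sum_iw_i(t)\xi^i_j/W_t$.
> 2. Let $u_j=\max\{q_j-\eta,\,0\}$ and $Z=\sum_ju_j$.
> 3. Draw $j_t$ from the distribution $u/Z$ and observe $\ell_{j_t}$.
> 4. Let $\hat\ell_{j_t}=\ell_{j_t}/u_{j_t}$, and let $\hat\ell_j=0$ for $j\ne j_t$.
> 5. Update the weights by Eq. (1).

Each round takes $O(NK)$ arithmetic operations.

**Theorem 4.** *`Shave` is $(K,\eta)$-harmonic. Given $\bar L>0$, let*
$$\eta=\min\Big\{\frac1{4K},\sqrt{\frac{\Lambda}{K\bar L}}\Big\}.$$
*Then with probability at least $1-\delta$, for every $T$ such that $L^*(T)\le\bar L$,*
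$$R(T)\le8\sqrt{K\bar L\Lambda}+16K\Lambda .$$

*Proof.* Condition (C1) holds because $u_j\ge q_j-\eta$.

If $u_j=0$, then $j$ is never played. So $\hat\ell_j=0$, and (C2) and (C3) hold. If $u_j>0$, then
$$\mathbf E_t[\hat\ell_j]=\frac{u_j}{Z}\cdot\frac{\ell_j}{u_j}=\frac{\ell_j}Z,\qquad u_j(1+\eta\hat\ell_j)\le u_j+\eta=q_j .$$

Theorem 1 now gives $R\le2K\eta(L^*+R)+2\Lambda/\eta$. Since $2K\eta\le1/2$, this implies $R\le4K\eta\bar L+4\Lambda/\eta$. Substituting $\eta$ completes the proof. ∎

## 5 COMPETING WITHOUT A BOUND ON THE LOSS

The learner observes its own loss, so it can use that loss to tune $\eta$. Suppose a $(D,\eta)$-harmonic learner is available for every $\eta<1/D$.

The *restarted* learner works in epochs $s=1,2,\dots$, with
$$\eta_s=\frac{2^{-s}}{D},\qquad\Lambda_s=\ln\frac{2Ns(s+1)}{\delta}.$$
Epoch $s$ runs a fresh copy with parameter $\eta_s$. It ends as soon as the learner's loss within the epoch reaches $4^sD\Lambda_s$.

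**Theorem 5.** *With probability at least $1-\delta$, the restarted learner satisfies, for all $T$,*
$$R\le40\sqrt{DL^*\Lambda^*}+160\,D\Lambda^*,\tag{2}$$
*where $\Lambda^*=\ln(2N/\delta)+2\ln\big(5+\ln(1+L^*)\big)$. In particular, restarted `Shave` satisfies Eq. (2) with $D=K$.*

*Proof.* Apply Theorem 1 to epoch $s$, conditionally on the history at its start, with failure probability $\delta/(s(s+1))$. These probabilities sum to $\delta$. Assume that no epoch fails.

The learner's loss in epoch $s$ is at most $4^sD\Lambda_s+D$, and $\Lambda_s\ge1$. So on any initial part of the epoch, its regret to every expert is at most
$$2^{1-s}(4^sD\Lambda_s+D)+2^{s+1}D\Lambda_s\le5\cdot2^sD\Lambda_s.\tag{3}$$
If round $T$ lies in epoch $r$, summing Eq. (3) gives $R\le10\cdot2^rD\Lambda_r$. For $r\le4$, this is at most $160D\Lambda_r$.

For $r\ge5$, epoch $r-1$ is complete. By Eq. (3) and $\Lambda_r\le2\Lambda_{r-1}$, the loss of every expert in that epoch is at least
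$$(4^{r-1}-5\cdot2^{r-1})D\Lambda_{r-1}\ge\tfrac12\,4^{r-1}D\Lambda_{r-1}\ge4^{r-2}D\Lambda_r .$$
Thus $L^*\ge4^{r-2}D\Lambda_r$. This gives both $R\le40\sqrt{DL^*\Lambda_r}$ and $r\le2+\log_4L^*$.

In either case $r+1\le5+\ln(1+L^*)$, so $\Lambda_r\le\Lambda^*$. ∎

## 6 FEEDBACK GRAPHS AND SLATES

In the graph model of Mannor and Shamir [17], each round comes with an undirected graph on the actions. We let the adversary choose the graph and show it together with the advice. Let $B(j)$ consist of $j$ and its neighbors. Playing $j_t$ reveals $\ell_j$ for every $j\in B(j_t)$.

**Theorem 6.** *Suppose that every graph has independence number at most a known $\alpha$. Then there is a learner, using $O(NK+K^2)$ operations per round, that satisfies Eq. (2) with $D=\alpha$ for all $T$, with probability at least $1-\delta$.*

Lowering the probability of one action makes its neighbors harder to observe, which calls for lowering theirs in turn. Lykouris et al. [16] face a similar cascade when they freeze poorly observed actions. We resolve it in one step using weighted core numbers [6].

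*Proof.* By Theorem 5, it suffices to construct an $(\alpha,\eta)$-harmonic learner for each $\eta<1/\alpha$. Write $q(S)=\sum_{j\in S}q_j$. For nonempty sets $S$ of actions, define
$$\deg(S)=\min_{k\in S}q(B(k)\cap S),\qquad c_j=\max_{S\ni j}\deg(S).$$
Note that $c_j\ge q_j$. Let
$$u_j=\begin{cases}q_j(1-\eta/c_j)&\text{if }c_j>\eta,\\0&\text{otherwise,}\end{cases}\qquad U_j=\sum_{k\in B(j)}u_k .$$
Set $\hat\ell_j=\ell_j/U_j$ if $\ell_j$ is revealed, and $\hat\ell_j=0$ otherwise.

*Condition (C2).* The loss $\ell_j$ is revealed with probability $U_j/Z$. So $\mathbf E_t[\hat\ell_j]=\ell_j/Z$ unless $U_j=0$, in which case $\hat\ell_j=u_j=0$.

*Condition (C3).* We may assume $u_j>0$. Let $S\ni j$ attain $c_j$. Every $k\in S$ has $c_k\ge c_j>\eta$, so
$$U_j\ge q(B(j)\cap S)\,(1-\eta/c_j)\ge c_j-\eta .$$
Therefore $1+\eta\hat\ell_j\le c_j/(c_j-\eta)=q_j/u_j$.

*Condition (C1).* When $q_j>0$ we have $q_j-u_j\le\eta q_j/c_j$. It is therefore enough to show that
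$$\sum_{j:\,q_j>0}q_j/c_j\le\alpha .$$
Start with $S=\{j:q_j>0\}$, and choose $k\in S$ attaining $\deg(S)$. Every $j\in B(k)\cap S$ has $c_j\ge\deg(S)=q(B(k)\cap S)$, so these actions together contribute at most $1$ to the sum. Delete them from $S$ and repeat until $S$ is empty. The chosen actions $k$ form an independent set, so there are at most $\alpha$ steps.

*Running time.* Let $S_1$ contain all actions, and obtain $S_{r+1}$ from $S_r$ by deleting one action that attains $\deg(S_r)$. Maintaining the weighted degrees takes $O(K^2)$ operations in total. We claim that $c_j=\max\{\deg(S_r):j\in S_r\}$. Given $S\ni j$, take the last $r$ with $S\subseteq S_r$. The action deleted from $S_r$ lies in $S$, so $\deg(S_r)\ge\deg(S)$, which proves the claim. ∎

In the slate, or semi-bandit, model [12], there are $M$ items with losses $x_k\in[0,1]$. Action $j$ is a set $S_j$ of items, with loss $\ell_j=\sum_{k\in S_j}x_k$. Playing it reveals $x_k$ for every $k\in S_j$.

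**Theorem 7.** *For any family of slates over $M$ items, there is a learner that satisfies Eq. (2) with $D=M$ for all $T$, with probability at least $1-\delta$.*

*Proof.* Losses lie in $[0,M]$, and we construct an $(M,\eta)$-harmonic learner. For $u\ge0$, define
$$U_k=\sum_{j:\,k\in S_j}u_j,\qquad v_j(u)=\sum_{k\in S_j}\frac1{U_k},\qquad\phi_j(u)=\frac1{1+\eta v_j(u)},$$
with $1/0=\infty$ and $1/\infty=0$. Each $\phi_j$ is continuous and takes values in $[0,1]$.

For $\beta>0$, Brouwer's fixed point theorem gives $u\in[\beta,1+\beta]^K$ with $u_j=\beta+q_j\phi_j(u)$ for all $j$. This vector satisfies
$$1-\sum_ju_j\le\sum_jq_j(1-\phi_j)=\eta\sum_jq_j\phi_jv_j\le\eta\sum_ju_jv_j\le\eta M,$$
where the last step exchanges the sums over slates and items. Taking a limit point as $\beta\to0$, we obtain a vector $u$ that satisfies (C1) and has $u_j=q_j\phi_j(u)$ for all $j$.

Use this $u$, and let
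$$\hat\ell_j=\sum_{k\in S_j\cap S_{j_t}}x_k/U_k .$$
Item $k$ is revealed with probability $U_k/Z$, and $u_j>0$ implies $U_k>0$ for all $k\in S_j$. This gives (C2). Condition (C3) follows from $\hat\ell_j\le v_j(u)$. Now apply Theorem 5. ∎

## 7 LOWER BOUNDS

We return to bandit feedback. The adversaries below are randomized, and each works against every learner.

**Theorem 8.** *Let $N\ge K\ge2$.*

*(a) If $T\ge2K\ln N$, an adaptive adversary can force $\mathbf E[R(T)]\ge\sqrt{KT\ln N}/2000$.*

*(b) If $\delta\le10^{-5}$ and $T\ge2^{13}K\ln(N/\delta)$, an adaptive adversary can force*
$$\mathbf{Pr}\Big[R(T)>\sqrt{KT\ln(N/\delta)}/6000\Big]>\delta .$$

We always have $L^*(T)\le T$, and the adversary may append rounds with zero loss. Taking $T=\lfloor\bar L\rfloor$ therefore shows that Theorem 4 is optimal up to a constant factor in the range of part (b). The same lower bound holds with $\alpha$ in place of $K$ for a graph made of $\alpha$ disjoint cliques, by giving each clique a common loss.

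The next theorem shows that the iterated logarithm in Theorem 5 is needed in any bound that does not depend on the horizon, even if the learner knows the horizon.

**Theorem 9.** *Fix $N\ge K\ge2$ and $\delta\in(0,1)$. Let $f$ be nondecreasing, with*
$$\limsup_{x\to\infty}\frac{f(x)}{\sqrt{Kx\ln\ln x}}<\frac1{100}.$$
*Then for some $T$, an adaptive adversary can force $\mathbf{Pr}[R(T)>f(L^*(T))]>\delta$.*

As in [10], we correlate the losses of the arms. Fix $\Delta\in(0,1/4]$. On each round the adversary declares some arms *favored* and then draws a fresh uniform $V_t\in[0,1]$. Favored arms get loss $\mathbf 1\{V_t\le\frac12-\Delta\}$, and the others get loss $\mathbf 1\{V_t\le\frac12\}$.

Call $t$ a *gap round* if $\frac12-\Delta<V_t\le\frac12$. On all other rounds, every arm has the same loss. The number $G$ of gap rounds is binomial with mean $\Delta T$, and the regret to any expert lies in $[-G,G]$.

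In the next two lemmas, $N=K$ and expert $j$ always recommends arm $j$. The first is a version of the tail bound in [10]. It is proved in the Appendix.

**Lemma 10.** *Suppose a single uniformly random arm is favored throughout, and let $p=\frac18\exp(-8T\Delta^2/K)$. Then $\mathbf E[R]\ge p\Delta T/4$. Moreover, if $x\ge1$, $T\ge2^{13}Kx$ and $\Delta=\sqrt{Kx/(8T)}$, then*
$$\mathbf{Pr}[R>\Delta T/16]\ge e^{-x}/16 .$$

The second lemma uses adaptivity. The adversary favors many arms, but stops favoring any arm that the learner plays often. To avoid regret, the learner must then find all of them.

**Lemma 11.** *Let $T\ge K\ln K$ and $\Delta=\frac1{10}\sqrt{K\ln K/T}$. There is a rule for choosing the favored arms under which every learner has $\mathbf E[R]\ge\Delta T/100$.*

*Proof.* If $K<10^6$, Lemma 10 applies with $p=\frac18K^{-0.08}\ge\frac1{25}$. So assume $K\ge10^6$. By conditioning on its random seed, we may also assume that the learner is deterministic.

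Let $m=\lceil4T/K\rceil\le5T/K$. Mark each arm independently with probability $1/20$, and let $\theta_j\in\{0,1\}$ indicate whether $j$ is marked. An arm is favored on a round if it is marked and has been played fewer than $m$ times before that round. Let $\mathcal E$ be the event that some marked arm is played fewer than $m$ times in total. We first show that $\mathbf{Pr}[\mathcal E]\ge3/4$.

Let $a_j$ and $b_j$ count the ones and zeros among the first $m$ losses observed on arm $j$, or among all of them if there are fewer. Define
$$\lambda_j=(1-2\Delta)^{a_j}(1+2\Delta)^{b_j}.$$
Given $\theta$, a sequence of observations has probability $2^{-T}\prod_j\lambda_j^{\theta_j}$. So given the observations, the $\theta_j$ are independent, and the odds that $j$ is marked are $\lambda_j/19$.

Each counted observation multiplies $1/\lambda_j$ by a factor whose conditional mean is $1$ if $\theta_j=1$, and $1/(1-4\Delta^2)$ if $\theta_j=0$. Hence $(1-4\Delta^2)^{a_j+b_j}/\lambda_j$, viewed as a process in time, is a supermartingale. Using $-\ln(1-x)\le4x/3$ for $0\le x\le1/4$,
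$$\mathbf E[1/\lambda_j]\le(1-4\Delta^2)^{-m}\le\exp(16m\Delta^2/3)\le K^{1/3}.$$

Call arm $j$ *plausible* if $\lambda_j\ge1/(32K^{1/3})$. By Markov's inequality, each arm fails to be plausible with probability at most $1/32$. By Markov's inequality again, with probability at least $7/8$ at most $K/4$ arms fail.

At most $T/m\le K/4$ arms are played $m$ or more times. So with probability at least $7/8$, at least $K/2$ arms are plausible and played fewer than $m$ times. These arms are determined by the observations. The conditional probability that none of them is marked is at most
$$\Big(1+\frac1{608K^{1/3}}\Big)^{-K/2}\le\Big(1+\frac{K^{2/3}}{1216}\Big)^{-1}\le\frac18 .$$
This proves $\mathbf{Pr}[\mathcal E]\ge3/4$.

Now let $L_0=|\{t:V_t\le\frac12\}|$, and let $G'$ count the gap rounds on which the learner plays a favored arm. The learner's loss is $L_0-G'$. On $\mathcal E$, some arm is favored throughout, so $L^*\le L_0-G\,\mathbf 1_{\mathcal E}$. Therefore
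$$R\ge G-G\,\mathbf 1_{\mathcal E^c}-G'.$$

Each marked arm is played at most $m$ times while favored, and $V_t$ is independent of $j_t$ and the past. So $\mathbf E[G']\le\Delta mK/20\le\Delta T/4$.

Since $\Delta T\ge2$, we have $\mathbf E[G^2]\le(\Delta T)^2+\Delta T\le(\frac54\Delta T)^2$. The Cauchy–Schwarz inequality then gives $\mathbf E[G\,\mathbf 1_{\mathcal E^c}]\le\frac58\Delta T$. Altogether, $\mathbf E[R]\ge\Delta T/8$. ∎

*Proof of Theorem 8.* For part (a), we use the product construction of Seldin and Lugosi [19]. Let $d=\lfloor\log_KN\rfloor$ and $\tau=\lfloor T/d\rfloor$. Then
$$d\ln K\ge\tfrac12\ln N,\qquad d\tau\ge T/2,\qquad\tau\ge K\ln K .$$
Run $d$ independent copies of the adversary of Lemma 11, one after another, each for $\tau$ rounds with $\Delta=\frac1{10}\sqrt{K\ln K/\tau}$. Give zero loss on any remaining rounds.

Use one expert for each way of choosing an arm in every copy, and add duplicates to reach $N$ experts. The regret is then the sum of the regrets in the copies. With $\mu=d\tau\Delta$, we get
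$$\mathbf E[R]\ge\frac\mu{100},\qquad\mu=\frac1{10}\sqrt{K\cdot d\tau\cdot d\ln K}\ge\frac1{20}\sqrt{KT\ln N}.$$

For part (b), suppose first that $N\ge1/\delta$, and use the same adversary. The assumption on $T$ gives $\mu\ge1$, so the total number $G$ of gap rounds satisfies $\mathbf E[G^2]\le2\mu^2$. Since $R\le G$,
$$\frac\mu{100}\le\mathbf E[R]\le\frac\mu{200}+\sqrt{2\mu^2\,\mathbf{Pr}[R>\mu/200]} .$$
Thus $R>\sqrt{KT\ln N}/4000$ with probability at least $1/80000>\delta$.

If $N<1/\delta$, use Lemma 10 with $x=\frac12\ln(1/\delta)$, again adding duplicate experts. Then $R>\sqrt{KT\ln(1/\delta)}/64$ with probability at least $\sqrt\delta/16>\delta$.

In each case the logarithm obtained is at least $\frac12\ln(N/\delta)$, which proves (b). ∎

*Proof of Theorem 9.* Use the $K$ constant experts, with duplicates if $N>K$. Play in phases $s=s_0,\dots,s_1$ of lengths $T_s=10^{4s}$, and let $T$ be the total length.

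Phase $s$ uses a fresh copy of the adversary of Lemma 10 with $x=\ln s$. Its expected number of gap rounds is $\mu_s=\sqrt{KT_s\ln s/8}$. The phase *succeeds* if the regret within it, measured against its favored arm, exceeds $\mu_s/16$. After the first success, all losses are zero.

Choose $s_0\ge3$ so large that $\sum_{s\ge s_0}e^{-\mu_s/3}<(1-\delta)/2$ and, for all $s\ge s_0$,
$$T_s\ge2^{13}K\ln s,\qquad f(2T_s)<\frac{\mu_s}{25}=\frac1{100}\sqrt{2KT_s\ln s}.$$
The last requirement can be met because $\ln\ln(2T_s)/\ln s\to1$. Then choose $s_1$ so that
$$\prod_{s=s_0}^{s_1}\Big(1-\frac1{16s}\Big)<\frac{1-\delta}2 .$$

Given any history with no earlier success, phase $s$ succeeds with probability at least $1/(16s)$, by Lemma 10. By the Chernoff bound, it has more than $2\mu_s$ gap rounds with probability at most $e^{-\mu_s/3}$. So with probability greater than $\delta$, some phase $s$ succeeds and every earlier phase $r$ has at most $2\mu_r$ gap rounds.

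On this event, compare the learner with the favored arm of phase $s$. Since $\mu_{r+1}\ge100\mu_r$ and $L^*\le2T_s$,
$$R(T)>\frac{\mu_s}{16}-\frac{2\mu_s}{99}>\frac{\mu_s}{25}>f(2T_s)\ge f(L^*).\qquad∎$$

## A PROOF OF LEMMA 10

Let $J$ be the favored arm, and let $T'$ be the number of rounds with $j_t\ne J$. Arm $J$ has the smallest loss on every round, so $R$ equals the number of gap rounds with $j_t\ne J$. Let $\mathcal A=\{T'\ge T/4\}$.

Let $P$ be the joint law of $J$ and the learner's actions and observations. Let $Q$ be the corresponding law when $J$ is still uniform but no arm is favored. Under $Q$, the learner's actions are independent of $J$, so it plays $J$ exactly $T/K$ times in expectation. Markov's inequality gives
$$Q(\mathcal A)\ge1-\frac4{3K}\ge\frac13 .$$
By the chain rule for relative entropy,
$$\mathrm{KL}(Q\,\|\,P)=\frac TK\cdot\frac12\ln\frac1{1-4\Delta^2}\le\frac{8T\Delta^2}{3K}.$$
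The data processing inequality gives
$$\mathrm{KL}(Q\,\|\,P)\ge Q(\mathcal A)\ln\frac1{P(\mathcal A)}-\ln2 .$$
Together these imply $P(\mathcal A)\ge p$. Hence $\mathbf E[R]=\Delta\,\mathbf E[T']\ge p\Delta T/4$, which is the first claim.

For the second claim, each round with $j_t\ne J$ multiplies $e^{-R}$ by a factor with conditional mean $1-\Delta(1-1/e)\le e^{-\Delta/2}$. So $\mathbf E[\exp(\Delta T'/2-R)]\le1$, and Markov's inequality gives
$$\mathbf{Pr}[\mathcal A\text{ and }R\le\Delta T/16]\le e^{-\Delta T/16}.$$
For the stated parameters, $p=e^{-x}/8$ and $\Delta T=\sqrt{KTx/8}\ge32Kx\ge64x$. Therefore
$$\mathbf{Pr}[R>\Delta T/16]\ge\frac{e^{-x}}8-e^{-4x}\ge\frac{e^{-x}}{16}.\qquad∎$$
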